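\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\title{Lower Bounds for Data Reconstruction Attacks:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately a batch can be recovered from its gradient is a basic question
for privacy in federated learning. For a random two-layer network with input
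dimension $d$, width $m$ and gradient noise of scale $\sigma$, Liu, Wang, Chen
and Lei give a minimax lower bound of order $\sigma\sqrt{d/m}$ on the
reconstruction error. Their derivation uses the Cram\'er--Rao inequality and the
Jacobian of the gradient, and as written it applies only to unbiased attacks. In
this work, we give a short, self-contained proof that applies to all attacks. It
hides independent signs in the batch and shows that flipping one sign moves the
gradient by at most $\sigma$ on average. The proof uses the weights only through
two Euclidean norms, loses no logarithmic factor, and covers ReLU. We also make
explicit a range of noise levels in which the bound holds, and show that the
statement is false without such a range.
\end{abstract}

\section{Introduction}

Federated learning lets clients train a common model by sharing updates in place
of data \citep{mcmahan}. Reconstruction attacks show that the updates can reveal
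the data anyway, both in experiments \citep{zhu} and provably \citep{wang}. The
failure of one attack says little about the next, so a defense is best certified
by a lower bound on the error of every attack.

The main theorem of \citet[Theorem 3.2 and Appendix D]{liu} is such a bound. It
states that the minimax error of recovering a batch from the noisy gradient of a
random two-layer network is $\tilde\Omega(\sigma\sqrt{d/m})$. In $d$ and $m$,
this matches the upper bound that they quote from \citet{wang}. Their proof
invokes the Cram\'er--Rao inequality, relaxes the trace of an inverse matrix,
computes the mixed second derivatives of the loss, and estimates them neuron by
neuron.

However, the form of the Cram\'er--Rao inequality used there concerns unbiased
estimators of an ordered, unconstrained parameter. An attack may be biased, the
samples lie on a sphere, and the error is minimized over orderings of the batch.
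Completing that route therefore takes further work.

In our work, we replace it by the hypercube method of \citet{assouad}. We hide
$d-1$ random signs in each sample, each with amplitude
$t\asymp\sigma/\sqrt m$. Flipping one sign moves the gradient by about
$t\sqrt m\asymp\sigma$, so every attack gets a constant fraction of the signs
wrong. Its error per sample is then at least of order
$t\sqrt d\asymp\sigma\sqrt{d/m}$.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} states the
bound, compares the two proofs, and records consequences for some defenses. The
complete proof is in Appendix~\ref{app:lower}. Appendices~\ref{app:defense}
and~\ref{app:range} treat the defenses and the noise range, and the proof does
not depend on them.

\subsection{Related Work}

One line of work bounds reconstruction through Fisher information and its
relatives. \citet{guo} used the Cram\'er--Rao inequality, and \citet{chaudhuri}
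used the Hammersley--Chapman--Robbins inequality. Both require control of the
attacker's bias. \citet{maeng} removed this requirement for instance encodings
with the van Trees inequality. The closest follow-up to \citet{liu} is
\citet{chen}, who applied the van Trees inequality to gradients. Their bound is
for ordered squared error under a smooth prior, and is expressed through Fisher
information. To deduce the two-layer theorem from it, one would still need the
Jacobian estimates and a treatment of the sphere and the permutation.

Other works avoid Fisher information. \citet{mukherjee} proved minimax bounds
against differentially private learners. \citet{bourne} combined mutual
information with rate--distortion theory for DP-SGD. These results start from a
privacy guarantee or a noise schedule, and do not track the width of the
network.

Our tools are classical. The hypercube, the rounding of an estimate to its
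nearest vertex, and the test of one sign at a time make up Assouad's method
\citep{assouad,yu,tsybakov}, which \citet{nilesweed} used for Wasserstein
losses. Comparing the effect of one sample with the noise scale comes from
differential privacy \citep{dwork}. In their discussion of differential privacy,
\citet[Appendix A]{liu} bound this effect by $\tilde O(\sqrt m)$.
Lemma~\ref{lem:sens} is an averaged version that is proportional to the distance
the sample moves. Our contribution is to show that these tools, with a random
rotation of the data, suffice for the theorem.

\section{Preliminary}
\label{sec:prelim}

We use the setting of \citet{liu}, writing $\phi$ for the activation and
reserving $\sigma>0$ for the noise. The network is
\[
f(x)=\sum_{j=1}^m a_j\phi(w_j^\top x)=a^\top\phi(Wx),
\qquad a_j\sim\cN(0,m^{-2}),\quad w_j\sim\cN(0,I_d),
\]
with independent weights $\Theta=(a,W)$. A batch $S=(x_1,\dots,x_B)$ consists of
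points of the unit sphere $\cX\subset\R^d$, with arbitrary fixed labels
$y_i\in\{\pm1\}$. The attacker knows the weights and the labels, and observes
$G(S)+\epsilon$, where
\[
G(S)=\sum_{i=1}^B g_{y_i}(x_i),\qquad
g_y(x)=\nabla_\Theta\bigl(f(x)-y\bigr)^2,\qquad
\epsilon\sim\cN(0,\sigma^2I).
\]
An attack is any measurable, possibly randomized, function
$\hat S=(\hat x_1,\dots,\hat x_B)\in(\R^d)^B$ of the observation. For fixed
weights, the minimax risk $R_L$ is defined by
\begin{equation}
\label{eq:risk}
R_L^2=\inf_{\hat S}\ \sup_{S\in\cX^B}\ \min_\tau\
\E\,\frac1B\sum_{i=1}^B\|x_i-\hat x_{\tau(i)}\|^2,
\end{equation}
where $\tau$ ranges over permutations. Throughout, $\|\cdot\|$ is the Euclidean
norm, which for a matrix means the Frobenius norm.

\section{Theoretical Analysis}
\label{sec:theory}

We allow every activation with bounded first and second derivatives, and also
ReLU and LeakyReLU.

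\begin{theorem}[Short version of Theorem~\ref{thm:full}]
\label{thm:short}
Let $d\ge2$, and let $m$, $B$ and $\sigma$ be arbitrary. With probability at
least $1-2e^{-m}$ over the weights,
\[
R_L\ge c\,\min\Bigl\{\sigma\sqrt{\tfrac dm},\ B^{-1/(d-1)}\Bigr\},
\]
where $c>0$ depends only on the activation.
\end{theorem}

The first term is the bound of \citet{liu}, without logarithmic losses. Their
statement has no second term, but one is needed, since the attack $\hat S=0$
gives $R_L\le1$. When $B\le2^{d-1}$, our second term is at least $1/2$. The
theorem then gives $R_L=\Omega(\min\{\sigma\sqrt{d/m},1\})$, which is their
bound at every noise level where it can hold. This range of $B$ is far wider
than the range $B\le\tilde O(d^{1/4})$ of the upper bound.

For larger batches, we obtain their bound whenever
$\sigma\sqrt{d/m}\le B^{-1/(d-1)}$. Proposition~\ref{prop:range} shows that this
threshold cannot be replaced by a constant, even at the cost of logarithmic
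factors, and that $d=1$ must be excluded. We do not claim that the exponent of
$B$ is optimal.

The proof has two steps.
\begin{enumerate}
\item If moving one sample by a distance $s$ moves the noiseless observation by
at most $Ls$, on average over rotations of the batch, then the error is at least
of order $\sigma\sqrt d/L$, up to the threshold (Lemma~\ref{lem:cube}). The only
statistical fact used is the error of a test between two Gaussians.
\item The gradient has this property with $L=O(\sqrt m)$
(Lemma~\ref{lem:sens}). This needs only $\|a\|=O(1/\sqrt m)$ and
$\|W\|=O(\sqrt{md})$.
\end{enumerate}
The first step replaces the Cram\'er--Rao inequality, the matrix inverse, the
trace inequality, and the passage from one sample to a batch. The second
replaces the Jacobian computation by the triangle inequality. We never
differentiate the gradient with respect to the data, so its jumps under ReLU do
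no harm. Finally, one application of Markov's inequality to each layer replaces
the concentration estimates for every neuron and sample.

A defense enters this argument only through $L$. Table~\ref{tab:bounds} lists
the immediate consequences. We do not revisit the separate propositions of
\citet{liu} on local aggregation and pruning.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
\toprule
 & No defense & Gradient clipping, DP-SGD & Dropout\\
\midrule
\textbf{Lower bound} & $\sigma\sqrt{\frac dm}$
& $\sigma\max\{1,\frac\Gamma C\}\sqrt{\frac dm}$
& $\sigma\sqrt{\frac d{(1-p)m}}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds up to constants, each capped at $B^{-1/(d-1)}$. Here
$\sigma^2$ is the total variance of the Gaussian noise in each coordinate.}
\label{tab:bounds}
\end{table}

\subsection{Gradient clipping and DP-SGD}

In the version of DP-SGD studied by \citet{liu}, the attacker observes
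$\clip_C(G(S))+\epsilon$, where $\clip_C(u)=u/\max\{1,\|u\|/C\}$. Their bound
involves $\|G(S)\|$, which depends on the unknown batch. We state ours in terms
of $\Gamma=\inf_S\|G(S)\|$.

\begin{proposition}
\label{prop:clip}
Under clipping, Theorem~\ref{thm:short} holds with $\sigma$ replaced by
$\sigma\max\{1,\Gamma/C\}$ in the bound.
\end{proposition}

\subsection{Dropout}

Here each coordinate of $G(S)$ is set to zero with probability $p<1$,
independently of the data, before the noise is added. The attacker knows the
mask, and the expectation in \eqref{eq:risk} includes it.

\begin{proposition}
\label{prop:drop}
Under dropout, Theorem~\ref{thm:short} holds with $\sigma$ replaced by
$\sigma/\sqrt{1-p}$ in the bound.
\end{proposition}

\section{Conclusion}

In this paper, we derived the reconstruction lower bound for two-layer networks
from a test between two Gaussians and an average Lipschitz estimate. The
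argument applies to biased attacks, unordered batches and ReLU activations. Its
first step does not involve the architecture, so the same method applies to any
model or defense for which the effect of moving one sample can be bounded.

\appendix

\section{Analysis of the Lower Bound}
\label{app:lower}

Throughout this appendix, $d\ge2$, and $U$ is a uniformly random orthogonal
$d\times d$ matrix, independent of everything else. It acts on a batch sample by
sample.

\subsection{The Minimax Risk}

Define the matching distance by
$D(S,S')^2=\min_\tau\frac1B\sum_i\|x_i-x'_{\tau(i)}\|^2$. It satisfies the
triangle inequality, as one sees by composing permutations. Moving the minimum
in \eqref{eq:risk} inside the expectation can only decrease the risk, so it
suffices to bound $\E D(S,\hat S)^2$ from below.

\begin{lemma}
\label{lem:cube}
Suppose that the attacker observes $F(S)+\epsilon$, and that
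\begin{equation}
\label{eq:lip}
\E\|F(US)-F(US')\|\le L\|x_i-x_i'\|
\end{equation}
whenever $S,S'\in\cX^B$ differ only in one sample $i$. Then, with
$\rho=B^{-1/(d-1)}$,
\[
R_L\ge\min\Bigl\{\frac{\sigma\sqrt{d-1}}{4L},\ \frac\rho{10}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $n=d-1$, $r=\min\{\sigma\sqrt n/(2L),\,\rho/5\}$ and $t=r/\sqrt n$.

\emph{Hiding the signs.}
Choose $c_1,\dots,c_B\in\cX$ at mutual distances at least $\rho$. Such points
exist: the $\rho$-balls around a maximal $\rho$-separated subset of the unit
ball of $\R^n$ cover that ball, so the subset has at least $\rho^{-n}=B$ points,
and we lift them to the upper hemisphere. Let $e_{i1},\dots,e_{in}$ be an
orthonormal basis of $c_i^\perp$. For $\xi\in\{\pm1\}^{B\times n}$, let $S_\xi$
be the batch of unit vectors
\[
x_i(\xi)=\sqrt{1-r^2}\,c_i+t\sum_{k=1}^n\xi_{ik}e_{ik}.
\]
Two such vectors with the same index $i$ are at most $2r$ apart. Two with
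different indices are at least $\sqrt{1-r^2}\,\rho-2r\ge2r$ apart. Hence the
identity is an optimal matching between any two of these batches, and
\begin{equation}
\label{eq:hamming}
D(S_\xi,S_{\xi'})^2=\frac{4t^2}{B}\,\#\{(i,k):\xi_{ik}\ne\xi'_{ik}\}.
\end{equation}
Let the true batch be $S=US_\xi$, with $\xi$ uniform. Given an attack $\hat S$,
let $\hat\xi$ minimize $D(US_{\hat\xi},\hat S)$, with ties broken in a fixed
order. By the triangle inequality, $D(S_\xi,S_{\hat\xi})\le2D(S,\hat S)$.

\emph{Testing one sign.}
Condition on $U$ and on all signs other than $\xi_{ik}$. Then $\hat\xi_{ik}$ is
a test between two equally likely Gaussians with covariance $\sigma^2I$. Let
$p_\pm$ be their densities and $\Delta$ the distance between their means. Any
test errs with probability at least
\[
\frac12\int\min\{p_+,p_-\}
=\PP\Bigl(\cN(0,1)>\frac{\Delta}{2\sigma}\Bigr)
\ge\frac12-\frac{\Delta}{4\sigma}.
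\]
By \eqref{eq:lip}, $\E\Delta\le2tL\le\sigma$. So each of the $Bn$ signs is wrong
with probability at least $1/4$, and \eqref{eq:hamming} gives
\[
4\,\E D(S,\hat S)^2\ge\E D(S_\xi,S_{\hat\xi})^2
\ge\frac{4t^2}{B}\cdot\frac{Bn}{4}=r^2.
\]
A supremum over batches is at least this average over batches, so $R_L\ge r/2$.
\end{proof}

\subsection{Analysis of Two-Layer Networks}

\begin{assumption}
\label{ass:act}
For some $K\ge1$, the activation $\phi$ is $K$-Lipschitz, $|\phi(0)|\le K$,
$|\phi'|\le K$, and
\[
|\phi'(u)-\phi'(v)|\le K|u-v|+K\,\one\{\sgn u\ne\sgn v\}
\qquad\text{for all }u,v\in\R.
\]
\end{assumption}

\begin{remark}
\citet{liu} assume that $\phi'$ and $\phi''$ are bounded. This implies
Assumption~\ref{ass:act}, even without the indicator. The indicator admits ReLU
and LeakyReLU, which they also list, with either one-sided derivative at $0$.
\end{remark}

\begin{lemma}
\label{lem:sens}
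Under Assumption~\ref{ass:act}, fix weights with $\|a\|\le\Lambda/\sqrt m$ and
$\|W\|\le\Lambda\sqrt{md}$, where $\Lambda\ge1$. Then, for all $x,z\in\cX$ and
$y\in\{\pm1\}$,
\[
\E\|g_y(Ux)-g_y(Uz)\|\le180K^2\Lambda^5\sqrt m\,\|x-z\|.
\]
\end{lemma}

\begin{proof}
Write $X=Ux$, $Z=Uz$ and $s=\|x-z\|$. Fix a two-dimensional subspace containing
$x$ and $z$, and let $P$ be its image under $U$. Let $M$ be the Frobenius norm
of $W$ restricted to $P$, and put $N=\sqrt m+M$. A uniformly random unit vector
$u$ has $\E\|Wu\|^2=\|W\|^2/d$, so
\[
\E M^2=2\|W\|^2/d\le2\Lambda^2m,\qquad \E N^2\le6\Lambda^2m.
\]
Given $P$, the pair $(X,Z)$ is uniformly rotated within $P$. If $\vartheta$ is
the angle between $x$ and $z$, then $w_j^\top X$ and $w_j^\top Z$ therefore
differ in sign with conditional probability at most
$\vartheta/\pi\le2\sin(\vartheta/2)=s$.

We have $g_y=2(f-y)\Phi$, where
\[
\Phi(x)=\nabla_\Theta f(x)=\bigl(\phi(Wx),\,v(x)x^\top\bigr),
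\qquad v_j(x)=a_j\phi'(w_j^\top x).
\]
Note that $\|WX\|,\|WZ\|\le M$ and $\|W(X-Z)\|\le Ms$.
Assumption~\ref{ass:act} gives $\|v\|\le K\|a\|\le K\Lambda$ and, with
Cauchy--Schwarz,
\[
\E\bigl[\|v(X)-v(Z)\|\bigm|P\bigr]
\le K\|a\|Ms+Ks\sum_j|a_j|\le K\Lambda Ns.
\]
By the triangle inequality,
\begin{align*}
\|\Phi(X)\|,\ \|\Phi(Z)\|&\le K(\sqrt m+M)+K\Lambda\le2K\Lambda N,\\
\E\bigl[\|\Phi(X)-\Phi(Z)\|\bigm|P\bigr]
&\le KMs+K\Lambda s+K\Lambda Ns\le3K\Lambda Ns.
\end{align*}
Finally, $f$ is the inner product of $a$ with the first block of $\Phi$, so
\begin{align*}
\|g_y(X)-g_y(Z)\|
&\le2|f(X)-y|\,\|\Phi(X)-\Phi(Z)\|+2|f(X)-f(Z)|\,\|\Phi(Z)\|\\
&\le2\bigl(1+\|a\|\|\Phi(X)\|+\|a\|\|\Phi(Z)\|\bigr)\,\|\Phi(X)-\Phi(Z)\|\\
&\le\frac{10K\Lambda^2N}{\sqrt m}\,\|\Phi(X)-\Phi(Z)\|.
\end{align*}
Since $N$ depends only on $P$, the expectation is at most
$30K^2\Lambda^3s\,\E N^2/\sqrt m\le180K^2\Lambda^5\sqrt m\,s$.
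\end{proof}

\begin{theorem}[Full version of Theorem~\ref{thm:short}]
\label{thm:full}
Let $d\ge2$, $m,B\ge1$, $\sigma>0$ and $\delta\in(0,1)$, and put
$\Lambda^2=2+\frac4m\log\frac2\delta$. Under Assumption~\ref{ass:act}, with
probability at least $1-\delta$ over the weights,
\[
R_L\ge\min\Bigl\{\frac{\sigma}{720K^2\Lambda^5}\sqrt{\frac{d-1}{m}},\
\frac{B^{-1/(d-1)}}{10}\Bigr\}.
\]
\end{theorem}

\begin{proof}
A vector $\gamma\sim\cN(0,I_k)$ has $\E e^{\|\gamma\|^2/4}=2^{k/2}$. For
$k\ge m$, Markov's inequality gives
\[
\PP(\|\gamma\|^2>\Lambda^2k)\le2^{k/2}e^{-\Lambda^2k/4}\le\delta/2.
\]
Taking $\gamma=ma$ and $\gamma=W$ shows that Lemma~\ref{lem:sens} applies with
probability at least $1-\delta$. Changing one sample changes only one summand of
$G$, so \eqref{eq:lip} holds for $F=G$ with $L=180K^2\Lambda^5\sqrt m$. Now
apply Lemma~\ref{lem:cube}.
\end{proof}

Theorem~\ref{thm:short} is the case $\delta=2e^{-m}$, where $\Lambda^2=6$.

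\begin{remark}
The upper bound of \citet{wang} depends on the smallest singular value of the
data matrix. The lower bound does not rely on making that value small. If
$B\le d$, take orthonormal $c_i$ and $\rho=B^{-1/2}$ in the proof of
Lemma~\ref{lem:cube}. Every batch used then has smallest singular value at least
$\sqrt{1-r^2}-r\sqrt B\ge3/4$. So Theorem~\ref{thm:full} also holds over such
batches, with $B^{-1/2}$ in place of $B^{-1/(d-1)}$.
\end{remark}

\section{Proofs of Lower Bounds with Defenses}
\label{app:defense}

Fix weights for which $G$ satisfies \eqref{eq:lip} with the constant $L$ above.

\subsection{Gradient Clipping}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Let $T=\max\{C,\Gamma\}$. On the range of $G$ we have $\clip_C=(C/T)\clip_T$.
The map $\clip_T$ is the projection onto a ball, so it is $1$-Lipschitz. Hence
$F=\clip_C\circ\,G$ satisfies \eqref{eq:lip} with constant $LC/T$, and
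Lemma~\ref{lem:cube} applies.
\end{proof}

\subsection{Dropout}

\begin{proof}[Proof of Proposition~\ref{prop:drop}]
Let $Q$ be the diagonal mask. For fixed $u$, we have
$\E\|Qu\|\le(\E\|Qu\|^2)^{1/2}=\sqrt{1-p}\,\|u\|$. Hence $F=QG$ satisfies
\eqref{eq:lip} with constant $L\sqrt{1-p}$, where the expectation now includes
$Q$. The proof of Lemma~\ref{lem:cube} applies once we also condition on $Q$ in
the testing step.
\end{proof}

\section{Analysis of the Noise Range}
\label{app:range}

Since $R_L\le1$, the bound $\sigma\sqrt{d/m}$ has to be capped. The following
examples explain the other two features of our statement.

\begin{proposition}
\label{prop:range}
The bound $R_L\ge\tilde\Omega(\min\{\sigma\sqrt{d/m},1\})$ fails in both of the
following cases.
\begin{enumerate}
\item[(i)] If $d=B=1$ and $\phi(u)=u$, then for almost all weights
$R_L\le e^{-\Omega(1/\sigma^2)}$ as $\sigma\to0$.
\item[(ii)] There is a fixed activation with bounded first and second
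derivatives such that, for $d=2$, $B=m$, $\sigma=\sqrt m$ and all labels $-1$,
we have $R_L=O(m^{-1/48})$ with probability tending to one as $m\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $\cX=\{\pm1\}$, and the $a$-blocks of the two possible gradients are
$4\|W\|>0$ apart. Choosing the nearer one errs with probability at most
$e^{-2\|W\|^2/\sigma^2}$.

(ii) The attack estimates the distribution of the batch on the circle and
outputs its quantiles. Take a compactly supported $\phi\in C^2$ with
$\phi(u)=(u-1)_+^3$ for $u\le2$. Put $x(\alpha)=(\cos\alpha,\sin\alpha)$,
$\eta=m^{-1/3}$ and $h=\eta^{1/8}$, and let $m$ be large.

\emph{The weights.}
With probability tending to one, two properties hold. First, every $w$ with
$\|w\|\le2$ is within $\eta$ of some $w_j$. Indeed, this disc is covered by
$O(\eta^{-2})$ squares of side $\eta/2$, and each contains no $w_j$ with
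probability $e^{-\Omega(m\eta^2)}$. Second, $\sup_\cX|f|\le\eta$. Indeed,
$f(x(\alpha))$ and its derivative in $\alpha$ have mean zero and variance
$O(1/m)$, so
\[
\E\sup_\cX|f|\le\E|f(x(0))|+\int_0^{2\pi}\E|\partial_\alpha f(x(\alpha))|\,d\alpha
=O(m^{-1/2}),
\]
and Markov's inequality applies. Fix such weights and any batch $S$. All
constants below are independent of these choices.

\emph{The distribution.}
The $a_j$-coordinate of the observation, divided by $2B$, equals
$\frac1B\sum_i(1+f(x_i))\phi(w_j^\top x_i)$ plus noise of variance $1/(4m)$. For
each $\|w\|\le2$, reading this coordinate at the nearest $w_j$ thus estimates
\[
\psi(w)=\frac1B\sum_i\phi(w^\top x_i)
\]
with expected absolute error $O(\eta)$. On $[-\pi,\pi]$, the function
$\phi(\cos\alpha/\cos h)$ is nonnegative, vanishes outside $[-h,h]$, and has
integral $A\asymp h^7$. So $\psi(x(\alpha)/\cos h)/A$ is the density of the
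angle of a uniformly chosen sample after a random rotation by at most $h$. Let
$H$ be its distribution function on $[0,2\pi]$. Integrating the estimates of
this density gives $\hat H$ with
$\E|\hat H(\alpha)-H(\alpha)|=O(\eta/h^7)=O(h)$ for every $\alpha$.

\emph{The quantiles.}
For $0\le l\le B$, let
$\theta_l=\int_0^{2\pi}\one\{H(\alpha)<l/B\}\,d\alpha$, and define
$\hat\theta_l$ in the same way from $\hat H$. The attack outputs
$x(\hat\theta_1),\dots,x(\hat\theta_B)$. Counting the levels $l/B$ between
$H(\alpha)$ and $\hat H(\alpha)$ gives
\[
\frac1B\sum_{l=1}^B\E|\hat\theta_l-\theta_l|
\le\int_0^{2\pi}\Bigl(\E|\hat H(\alpha)-H(\alpha)|+\frac1B\Bigr)d\alpha=O(h).
\]
Each interval $[\theta_{l-1},\theta_l]$ has mass $1/B$ under $H$, and moving
these masses to the right endpoints costs at most $2\pi/B$ in total. Hence the
empirical distributions of $S$ and of $(x(\theta_l))_{l=1}^B$ have a coupling
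with mean distance at most $h+2\pi/B$. By Birkhoff's theorem, every doubly
stochastic matrix is a convex combination of permutation matrices. So some
permutation, which does not depend on the noise, achieves at most this mean
distance. Since $\|x-z\|^2\le2\|x-z\|$ on $\cX$, we conclude that
$R_L^2=O(h)=O(m^{-1/24})$.
\end{proof}

\end{document}
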